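# Lyapunov–Krasovskii Functionals of Filtered Type for Robustness Bounds Beyond Small Gain in Time-Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an asymptotically stable linear system with one constant delay and a real, memoryless, norm-bounded perturbation. Scholl's Lyapunov–Krasovskii functionals of robust type certify stability for perturbation gains below the reciprocal of an $H_\infty$-norm. This article passes that limit by subtracting, from a quadratic functional of the same structure, a squared norm of finitely many linear functionals. Such a functional exists precisely when the gain is below the exact stability margin for time-varying perturbations. No functional that is common to all admissible perturbations can certify a larger gain. We also give an explicit frequency-domain test. It strictly improves the small-gain bound unless a constant real perturbation of that size already destroys asymptotic stability. It is asymptotically exact when one simple pair of nonreal poles, and no other characteristic root, approaches the imaginary axis. In Scholl's structured example, the certified gain rises from $0.2462$ to $0.26$.

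## I. Introduction

This article is concerned with Lyapunov-based robustness bounds for the time-delay system

$$\dot x(t)=A_0x(t)+A_1x(t-h)+Bu(t),\qquad \zeta(t)=\begin{bmatrix}C_1x(t-h)\\ C_0x(t)\end{bmatrix},\tag{1}$$

where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $\zeta(t)\in\mathbb R^p$, and $h>0$. The nominal system, with $u=0$, is asymptotically stable. The perturbation $u=-a(\zeta)$, or more generally $u=-a(t,\zeta)$, is only known to satisfy

$$|u|\le\gamma|\zeta|.\tag{2}$$

We ask for the largest slope $\gamma$ that a Lyapunov–Krasovskii (LK) functional of known structure can certify.

Complete-type functionals [1], [2] certify some positive slope. Scholl [3] raised it to the small-gain bound $\gamma_0=1/\|G\|_\infty$, where $G$ is the transfer function of (1), for $C_0$ and $C_1$ of rank $n$. Quadratic functionals for more general delayed measurements follow from Anikushin's extension [4] of the frequency theorem of Likhtarnikov and Yakubovich [5]. Applied to the quadratic constraint (2), it again gives $\gamma_0$. This value is sharp for perturbations with memory [6], [7]. Converse theorems for uncertain delay systems [8] are not limited to $\gamma_0$, but they provide neither a comparable structure nor a frequency-domain test.

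For systems without delay, the classical frequency criteria are known to be conservative [9], [10], whereas nonquadratic Lyapunov functions are exact [11]. Stronger frequency criteria are due to Barkin and Zelentsovskii [12] and to Badmaeva and Barabanov [13]. Extending the state space for this purpose is an idea of Barabanov [14]. We do not attempt a comparison with these delay-free criteria.

The functionals proposed here have the form

$$V(\phi)=V_0(\phi)-\|L\phi\|_\star^2,\qquad L\phi=L_0\phi(0)+\int_{-h}^0L_1(\theta)\phi(\theta)\,d\theta\in\mathbb R^N,\tag{3}$$

where $V_0$ has the quadratic structure used in [3], $L_1\in L_2$, and $\|\cdot\|_\star$ is a norm on $\mathbb R^N$. The main result, Thm. 7.1, shows that (3) certifies every slope below the exact margin $\gamma_*$ for time-varying perturbations, without rank conditions. It also characterizes when $\gamma_*>\gamma_0$. In every such case, an explicit test certifies a slope above $\gamma_0$.

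The gain comes from the following observation. For a worst-case sinusoid, $u$ and $\gamma_0\zeta$ have the same mean square. Their instantaneous moduli usually differ, and then (2) is violated during part of each period. We measure this mismatch with an oscillator driven by $u$ and average it over the phase. The oscillator state is afterwards eliminated, so that $V$ is a functional on the original state space.

*Structure.* Sec. II states the problem and Sec. III defines the functionals. Sec. IV and V verify the LK conditions, and Sec. VI treats existence. The robustness result follows in Sec. VII, examples in Sec. VIII, and the conclusion in Sec. IX.

*Notation.* The Euclidean, spectral, $L_2$-, and $H_\infty$-norms are $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_\infty$. The space $C=C([-h,0],\mathbb R^n)$ has the maximum norm $\|\cdot\|_C$, and $x_t(\theta)=x(t+\theta)$. For complex vectors, $v^\top$ is the transpose and $v^H$ the conjugate transpose. Real quadratic forms are extended to complex arguments as Hermitian forms. A function $\psi$ is *2-homogeneous* if $\psi(cz)=c^2\psi(z)$ for all $c\in\mathbb R$. The upper right derivative along solutions is $D^+V$, and $\mathcal K,\mathcal K_\infty$ are the usual classes of comparison functions.

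## II. Problem statement and preliminaries

Throughout, the nominal system is asymptotically stable. We set

$$H(s)=(sI-A_0-e^{-sh}A_1)^{-1}B,\qquad G(s)=\begin{bmatrix}C_1e^{-sh}\\C_0\end{bmatrix}H(s),\qquad\gamma_0=\frac1{\|G\|_\infty},\tag{4}$$

and exclude the trivial case $G\equiv0$.

A *$\gamma$-trajectory* is a solution of (1) with $x_0\in C$ and measurable $u$ that satisfies (2) for almost all $t\ge0$. Equivalently, $u=\Delta(t)\zeta$ with a measurable real $\Delta$ and $\|\Delta(t)\|\le\gamma$.

**Definition 2.1 (Exact margin).** A slope $\gamma>0$ is *robust* if there are $k,\beta>0$ such that all $\gamma$-trajectories satisfy $|x(t)|\le ke^{-\beta t}\|x_0\|_C$. The supremum of the robust slopes is $\gamma_*$.

**Definition 2.2 (Common LK functional).** A continuous $V\colon C\to\mathbb R$ is a *common LK functional for $\gamma$* if there are $\kappa_1\in\mathcal K_\infty$ and $\kappa_2,\kappa_3\in\mathcal K$ such that

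$$\kappa_1(|\phi(0)|)\le V(\phi)\le\kappa_2(\|\phi\|_C),\qquad D^+V(\phi)\le-\kappa_3(|\phi(0)|)\tag{5}$$

for all $\phi\in C$ and all time-invariant, locally Lipschitz perturbations $u=-a(\zeta)$ that satisfy (2).

These are the conditions for global asymptotic stability in the classical LK theorem [15, Ch. 5]. The quadratic structure from [3] is

$$\begin{aligned}V_0(\phi)={}&\phi(0)^\top P_0\phi(0)+2\int_{-h}^0\phi(0)^\top P_1(\theta)\phi(\theta)\,d\theta\\&+\int_{-h}^0\!\int_{-h}^0\phi(\vartheta)^\top P_2(\vartheta,\theta)\phi(\theta)\,d\theta\,d\vartheta+\int_{-h}^0\phi(\theta)^\top P_3\phi(\theta)\,d\theta,\end{aligned}\tag{6}$$

with square integrable $P_1,P_2$ and constant $P_0,P_3$. The result to be improved reads as follows.

**Theorem 2.3 (Small-gain statement [3, Thm. 7.1]).** If $\operatorname{rank}C_0=\operatorname{rank}C_1=n$ and $\gamma<\gamma_0$, then there is a common LK functional for $\gamma$ of the form (6).

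The equation that defines this functional has no solution for slopes above $\gamma_0$ [3, Sec. VI]. A larger slope therefore needs a different construction.

## III. Definition of LK functionals of filtered type

We describe (2) by a dynamic integral quadratic constraint [16] with a terminal cost, as in [17]. Here the terminal cost need not be quadratic.

**Definition 3.1 (Filtered constraint).** A *filtered constraint for $\gamma$* consists of

- a real filter $\dot z=A_fz+B_fu$ on $\mathbb R^N$ with $A_f$ Hurwitz,
- a real quadratic form $w(z,\zeta,u)$, and
- a continuous 2-homogeneous function $\psi\colon\mathbb R^N\to\mathbb R$,

such that

$$\psi(z(t))-\psi(z(0))\le\int_0^tw(z,\zeta,u)\,ds\tag{7}$$

for all $t\ge0$, all $z(0)$, and all $\zeta,u\in L_2(0,t)$ that satisfy (2) almost everywhere. Put $Z(s)=(sI-A_f)^{-1}B_f$. The constraint is *compatible* if, for some $\delta>0$,

$$w\big(Z(i\omega)u,\,G(i\omega)u,\,u\big)\le-\delta|u|^2\qquad\text{for all }\omega\in\mathbb R,\ u\in\mathbb C^m.\tag{8}$$

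We allow $N=0$. In that case $w=\gamma^2|\zeta|^2-|u|^2$ is a filtered constraint, and it is compatible exactly when $\gamma<\gamma_0$.

Given a compatible constraint, fix $\varepsilon>0$ with $\varepsilon(2\|H\|_\infty^2+\|Z\|_\infty^2)\le\delta/2$. Let $q(\phi,z)=|\phi(0)|^2+|\phi(-h)|^2+|z|^2$ and

$$W(\phi,z_0)=\sup_{u\in L_2(0,\infty)}\int_0^\infty\big(w(z,\zeta,u)+\varepsilon q(x_t,z)\big)\,dt,\tag{9}$$

where $x_0=\phi$ and $z(0)=z_0$. The input in (9) is unconstrained, so this is a linear-quadratic problem.

**Definition 3.2 (LK functional of filtered type).** The functional associated with a compatible constraint is

$$V(\phi)=\inf_{z\in\mathbb R^N}U(\phi,z),\qquad U(\phi,z)=W(\phi,z)+\psi(z).\tag{10}$$

**Lemma 3.3 (Quadratic part).** The supremum (9) is finite, and

$$W(\phi,z)=V_0(\phi)+2z^\top L\phi+z^\top P_fz\tag{11}$$

with $V_0$ as in (6), $L$ as in (3), and a matrix $P_f$. For every $u\in L_2(0,t)$,

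$$W(x_t,z(t))-W(x_0,z(0))\le-\int_0^t(w+\varepsilon q)\,ds.\tag{12}$$

*Proof.* See Appendix A. ∎

Finiteness and (12) are the content of the frequency theorem [4], [5]. The additional information is the structure (11), which is obtained from Hilbert–Schmidt operators as in [3].

## IV. Upper bound on $D^+V$

**Theorem 4.1 (Decrease).** The functional (10) is finite and nonnegative. Along every $\gamma$-trajectory,

$$V(x_t)\le V(x_0)-\varepsilon\int_0^t|x(s)|^2ds.\tag{13}$$

In particular, $D^+V(\phi)\le-\varepsilon|\phi(0)|^2$.

*Proof.* Run the filter along the trajectory from an arbitrary $z_0$. Adding (7) and (12) gives

$$U(x_t,z(t))\le U(x_0,z_0)-\varepsilon\int_0^tq(x_s,z(s))\,ds.\tag{14}$$

The input $u=0$ satisfies (2), and for it $U(x_t,z(t))\to0$. Hence

$$U(\phi,z_0)\ge\varepsilon\int_0^\infty q(x_s,z(s))\,ds\qquad\text{along }u=0.\tag{15}$$

Thus $V\ge0$. To obtain (13), bound the left side of (14) below by $V(x_t)$, use $q\ge|x(s)|^2$, and take the infimum over $z_0$. ∎

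## V. Lower bound on $V$ and structure

**Theorem 5.1 (Bounds and structure).** The functional (10) has the form (3). It is continuous, and there are $k_1,k_2>0$ with

$$k_1|\phi(0)|^2\le V(\phi)\le k_2\|\phi\|_C^2.$$

*Proof.* For the lower bound we argue as in [2, Lem. 2.10]. Along $u=0$, we have $-\frac d{dt}(|x|^2+|z|^2)\le c\,q(x_t,z)$ for a constant $c>0$. Integration and (15) yield

$$U(\phi,z)\ge k_1(|\phi(0)|^2+|z|^2),\qquad k_1=\varepsilon/c.$$

In particular, $U(0,\cdot)$ is continuous, 2-homogeneous, and positive definite. Therefore

$$\|y\|_\star=\max_{z\ne0}\frac{|z^\top y|}{\sqrt{U(0,z)}}$$

is a norm. By (11), $U(\phi,\lambda z)=V_0(\phi)+2\lambda z^\top L\phi+\lambda^2U(0,z)$. Minimizing first over $\lambda\in\mathbb R$ and then over $z\ne0$ gives (3). Continuity follows from (3), and the upper bound from $V\le V_0$. ∎

## VI. Existence conditions for $V$

It remains to find compatible constraints. We first show that they exist for every robust slope, and then construct explicit ones.

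**Theorem 6.1 (Existence).** If $\gamma$ is robust, then a compatible filtered constraint exists for some slope larger than $\gamma$, and hence for $\gamma$.

*Proof.* *Step 1: a gain estimate.* Let $\mathcal G$ be the map $u\mapsto\zeta$ of (1) with $x_0=0$. We claim that there is $k_0>0$ such that, for all $T$ and all $u,r\in L_2(0,T)$,

$$|u|\le\gamma|\mathcal Gu+r|\ \text{ a.e.}\quad\Longrightarrow\quad\|u\|_2\le k_0\|r\|_2.\tag{16}$$

Write $u=\Delta(t)(\mathcal Gu+r)$ with $\Delta$ measurable and $\|\Delta(t)\|\le\gamma$. By variation of constants [15, Ch. 6],

$$x(t)=\int_0^tX_\Delta(t,s)B\Delta(s)r(s)\,ds,$$

where $X_\Delta$ is the fundamental matrix of (1) under $u=\Delta\zeta$. Gronwall's inequality bounds $X_\Delta(\cdot,s)$ on $[s,s+h]$, uniformly in $s$ and $\Delta$. From time $s+h$ on, its columns are shifted $\gamma$-trajectories. Thus $X_\Delta(t,s)$ decays exponentially in $t-s$, uniformly in $\Delta$. Young's convolution inequality gives (16).

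*Step 2: the filter and $w$.* The impulse response of $G$ is in $L_1(0,\infty)$, where the functions $e^{-jt}$, $j=1,2,\dots$, have dense span. Hence there are real matrices $A_f,B_f,C_f$, with $A_f$ Hurwitz, such that $\|G-C_fZ\|_\infty\le1/(8k_0)$. Choose $c>1$ with $(c-1)\|G\|_\infty\le1/(8k_0)$, and put

$$r=c\zeta-C_fz,\qquad w=4k_0^2|r|^2-|u|^2.$$

Since $\|cG-C_fZ\|_\infty\le1/(4k_0)$, condition (8) holds with $\delta=3/4$.

*Step 3: the function $\psi$.* The bound $|u|\le c\gamma|\zeta|$ means that $u=\Delta(t)(C_fz+r)$ with $\|\Delta(t)\|\le\gamma$. Up to the free response $C_fe^{A_ft}z_0$, the signal $C_fz$ differs from $\mathcal Gu$ by at most $\|u\|_2/(8k_0)$ in $L_2(0,T)$. Thus (16) gives

$$\|u\|_2\le k_0\|r\|_2+\tfrac18\|u\|_2+k'|z_0|$$

for a constant $k'$. Consequently, $\|u\|_2^2-4k_0^2\|r\|_2^2\le4k'^2|z_0|^2$. Define the available storage [18]

$$\psi(z_0)=\sup_{T\ge0,\ r,\ \Delta}\int_0^T\big(|u|^2-4k_0^2|r|^2\big)\,dt.$$

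It is finite and 2-homogeneous. For fixed $T,r,\Delta$, the signal $u$ is affine in $z_0$. Hence $\psi$ is convex, and therefore continuous. Concatenating trajectories gives $\psi(z(0))\ge-\int_0^tw\,ds+\psi(z(t))$, which is (7) for the slope $c\gamma$. ∎

For the explicit constraints, take real matrices $S=-S^\top$, $M$, $R$, $K$ with $S-KM$ Hurwitz. The filter and the associated quantities are

$$\dot z=Sz+Ke,\qquad e=u-Mz,\qquad r=\gamma\zeta-Rz,\qquad d(z)=|Mz|-|Rz|.\tag{17}$$

Here $Mz$ and $Rz$ are oscillatory models of $u$ and $\gamma\zeta$, and $d$ is the mismatch of their moduli.

**Lemma 6.2 (Oscillator constraint).** Let $\chi\in C^1(\mathbb R^N)$ be 2-homogeneous. Let $Y=Y^\top$ and $\Lambda\ge0$ satisfy, for all $z$,

$$\nabla\chi(z)^\top Sz\le d(z)^2-z^\top Yz,\qquad|K^\top\nabla\chi(z)|\le\Lambda|z|.\tag{18}$$

Choose $\tau_1\in(0,1]$ and $\tau_2,\eta>0$, and set $\tau=\tau_1\tau_2/(\tau_1+\tau_2)$. Then $\psi=\tau\chi$ and

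$$w=\gamma^2|\zeta|^2-|u|^2+\Big(\tau_1+\frac{\tau\Lambda^2}{4\eta}\Big)|e|^2+\tau_2|r|^2-\tau z^\top(Y-\eta I)z\tag{19}$$

form a filtered constraint for $\gamma$.

*Proof.* Using (2) twice,

$$\gamma^2|\zeta|^2-|u|^2+\tau_1|e|^2\ge\tau_1\big(\gamma^2|\zeta|^2-2u^\top Mz+|Mz|^2\big)\ge\tau_1\big(|Mz|-\gamma|\zeta|\big)^2.$$

Since $|d|\le\big||Mz|-\gamma|\zeta|\big|+|r|$, the Cauchy–Schwarz inequality gives

$$\tau d^2\le\tau_1\big(|Mz|-\gamma|\zeta|\big)^2+\tau_2|r|^2.$$

Finally, (18) implies

$$\tfrac d{dt}\chi(z)\le d^2-z^\top Yz+\eta|z|^2+\frac{\Lambda^2}{4\eta}|e|^2.$$

Together these estimates give $\frac d{dt}\psi(z)\le w$ almost everywhere. ∎

For $N=2$, averaging provides $\chi$. Identify $\mathbb R^2$ with $\mathbb C$ and let $Sz=i\omega_0z$ with $\omega_0>0$. Then

$$\chi(z)=\frac{|z|^2}{\omega_0}\int_0^{\arg z}\big(d(e^{i\theta})^2-\mu\big)\,d\theta,\qquad\mu=\frac1\pi\int_0^\pi d(e^{i\theta})^2d\theta,\qquad Y=\mu I\tag{20}$$

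satisfy the first part of (18) with equality. A finite $\Lambda$ exists by homogeneity. Once the parameters are chosen, (8) with (19) is checked by a single frequency sweep.

We next determine when this test passes $\gamma_0$. A *peak* is a pair $(\omega,v)$ with $\omega\ge0$ and $0\ne v\in\mathbb C^m$ such that $y=\gamma_0G(i\omega)v$ satisfies $|y|=|v|$. Consider the condition

$$v^\top v\ne y^\top y\qquad\text{for every peak.}\tag{21}$$

For scalar $G$, it says that $G(i\omega)$ is nonreal wherever $|G(i\omega)|$ is maximal.

**Theorem 6.3 (Explicit constraint beyond $\gamma_0$).** The number $J$ of peak frequencies is finite. If (21) holds, then Lem. 6.2 gives a compatible constraint with $N=2J$ for some $\gamma>\gamma_0$.

*Proof.* The function $\det(I-\gamma_0^2G(-i\omega)^\top G(i\omega))$ is real analytic and tends to $1$ as $\omega\to\infty$. Hence there are finitely many peak frequencies $\omega_1<\dots<\omega_J$.

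Assume (21). Then $\omega_1>0$, because a peak at zero admits a real $v$. The peak vectors at $\omega_j$, together with zero, form a complex subspace. This subspace is a line $\mathbb Cv_j$, because the homogeneous polynomial $v^\top v-y^\top y$ has a nontrivial zero on every complex plane. Let $y_j=\gamma_0G(i\omega_j)v_j$.

On $\mathbb R^{2J}\cong\mathbb C^J$, set

$$(Sz)_j=i\omega_jz_j,\qquad Mz=\sum_j\operatorname{Re}(v_jz_j),\qquad Rz=\sum_j\operatorname{Re}(y_jz_j),\qquad K=M^\top.$$

The pair $(S,M)$ is observable and $S$ is skew, so $S-M^\top M$ is Hurwitz.

Let $f(z)=|Mz|^2-|Rz|^2$. For $z\ne0$, let $j$ be the largest index with $z_j\ne0$. In the trigonometric sum $f(e^{St}z)$, the coefficient of $e^{2i\omega_jt}$ is $\frac14(v_j^\top v_j-y_j^\top y_j)z_j^2$, which is nonzero by (21). Thus this sum vanishes identically on no interval. With $c=(\|M\|+\|R\|)^{-2}$, define

$$\chi(z)=-\frac c{|z|^2}\int_0^1(1-t)f(e^{St}z)^2dt,\qquad\mu=c\min_{|z|=1}\int_0^1f(e^{St}z)^2dt>0,$$

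and $\chi(0)=0$. This function is 2-homogeneous and $C^1$. Integration by parts gives

$$\nabla\chi(z)^\top Sz=\frac c{|z|^2}\Big(f(z)^2-\int_0^1f(e^{St}z)^2dt\Big)\le d(z)^2-\mu|z|^2.$$

So (18) holds with $Y=\mu I$ and some $\Lambda$.

Take $\gamma=\gamma_0$, $\eta=\mu/2$, and $\tau_1=\tau_2=2\tau$. The left side of (8) is then $w_0+\tau w_1$, where

$$w_0=\gamma_0^2|Gu|^2-|u|^2,$$

$$w_1=\Big(2+\frac{\Lambda^2}{2\mu}\Big)|u-MZu|^2+2|\gamma_0Gu-RZu|^2-\frac\mu2|Zu|^2.$$

Both are continuous on the compact set $\{\omega\in[0,\infty],\ |u|=1\}$. Moreover $w_0\le0$, with equality only at peaks.

For the input $\operatorname{Re}(v_je^{i\omega_jt})$, the periodic filter response has $z_j=e^{i\omega_jt}$ and all other components zero. Along it, $e=r=0$. Hence $w_1<0$ at every peak, and so on an open neighborhood of the set of peaks. Outside that neighborhood, $w_0$ is bounded away from zero.

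Therefore $w_0+\tau w_1$ has a negative maximum for small $\tau>0$. Negative frequencies follow by conjugation. The inequality persists when $\gamma$ is slightly increased with all other data fixed. ∎

## VII. An LK-based robustness result beyond small gain

**Theorem 7.1 (Exact robustness statement).** Let the nominal system in (1) be asymptotically stable, and let $B,C_0,C_1$ be arbitrary with $G\not\equiv0$. For $\gamma>0$, the following are equivalent.

1. $\gamma<\gamma_*$.
2. The slope $\gamma$ is robust.
3. There is a compatible filtered constraint for $\gamma$.
4. There is a common LK functional for $\gamma$ of the form (3), with $V_0$ as in (6) and quadratic $\kappa_1,\kappa_2,\kappa_3$.
5. There is a common LK functional for $\gamma$ of any form.

Moreover, $\gamma_*\ge\gamma_0$, and the following alternative holds.

- If (21) holds, then $\gamma_*>\gamma_0$, and the explicit constraint of Thm. 6.3 certifies a slope above $\gamma_0$.
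- If (21) fails, then $\gamma_*=\gamma_0$, and a constant real perturbation $u=\Delta\zeta$ with $\|\Delta\|=\gamma_0$ destroys asymptotic stability.

*Proof.* The implications 1⇒2 and 4⇒5 are immediate. Thm. 6.1 gives 2⇒3, and Thm. 4.1 and 5.1 give 3⇒4.

For 5⇒2, first consider $u=\Delta(t)\zeta$ with $\Delta$ piecewise constant and $\|\Delta(t)\|\le\gamma$. Condition (5) applies on each piece. Choose $\rho\in(0,1]$ with $\kappa_2(\rho)\le\kappa_1(1)$. Then $\|x_0\|_C\le\rho$ implies

$$|x(t)|\le1,\qquad\int_0^\infty\kappa_3(|x(t)|)\,dt\le\kappa_2(\rho),$$

and a uniform bound on $\dot x$. By linearity, also $\|x_t\|_C\le\|x_s\|_C/\rho$ for $t\ge s$.

Each interval $[jh,(j+1)h]$ on which $|x|$ exceeds $\rho^2/2$ somewhere contributes a fixed positive amount to the integral. Hence there is $T$, independent of $\Delta$ and $x_0$, such that $\|x_s\|_C\le\rho^2/2$ for some $s\le T$. It follows that $\|x_T\|_C\le\rho/2$, and iteration gives uniform exponential decay.

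On bounded intervals, a measurable $\Delta$ is an $L_1$-limit of piecewise constant ones with the same bound. The solutions converge by Gronwall's inequality, so the decay estimate carries over. Thus 2–5 are equivalent.

For 2⇒1, Thm. 6.1 supplies a compatible constraint for a larger slope. That slope is robust by 3⇒2.

The constraint with $N=0$ shows that $\gamma_*\ge\gamma_0$. Under (21), Thm. 6.3 makes the inequality strict.

If (21) fails at $(\omega,v)$, then $|v|=|y|$ and $v^\top v=y^\top y$. So $[\operatorname{Re}v,\operatorname{Im}v]$ and $[\operatorname{Re}y,\operatorname{Im}y]$ have the same Gram matrix. As in the theory of the real stability radius [19], a real partial isometry $\Gamma$ then satisfies $\Gamma y=v$. With $\Delta=\gamma_0\Gamma$, the real and imaginary parts of $H(i\omega)ve^{i\omega t}\ne0$ solve the perturbed system. At least one of them does not tend to zero. ∎

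For $\gamma<\gamma_0$ one can take $N=0$, which recovers Thm. 2.3 without its rank conditions.

**Remark 7.2 (Scope).** The margin $\gamma_*$ is optimal for time-varying perturbations and for functionals that, like those in [3], do not depend on $a$. We do not claim that a time-invariant $a$ destabilizes the system at every slope above $\gamma_*$. Thm. 6.1 gives no a priori bound on $N$, and the explicit test is not claimed to reach $\gamma_*$ for every system.

Near an oscillatory stability boundary, however, the explicit test with $N=2$ is asymptotically exact. Let $\gamma_2$ be the supremum of the slopes for which (19), (20) give a compatible constraint.

**Theorem 7.3 (Asymptotic exactness).** Fix $h,B,C_0,C_1$. Let a sequence of asymptotically stable pairs $(A_0,A_1)$ converge to a system whose only characteristic roots in $\operatorname{Re}s\ge0$ are a simple pair $\pm i\omega_*$, $\omega_*>0$. Assume that the limiting $G$ has a pole at $i\omega_*$. Write its residue, which has rank one, as $\frac c2yv^H$ with $c>0$ and $|v|^2=|y|^2=2$. Then

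$$\lim\frac{\gamma_2}{\gamma_0}=\lim\frac{\gamma_*}{\gamma_0}=\frac1\nu,\qquad\nu=\frac1\pi\int_0^\pi|\operatorname{Re}(ve^{i\theta})|\,|\operatorname{Re}(ye^{i\theta})|\,d\theta\le1.\tag{22}$$

*Proof.* See Appendix B. ∎

For a scalar, purely imaginary residue, the factor $1/\nu$ equals $\pi/2$.

## VIII. Examples

**Example 8.1.** The system from [1], with the perturbation structure of [3, Table I, (i)(b)], has

$$A_0=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\quad A_1=\begin{bmatrix}0&0\\-1&1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C_0=C_1=I,\quad h=1.$$

Appendix C gives an oscillator constraint with $N=2$ for $\gamma=0.26$ and verifies (8) at all frequencies. The parameters are not optimized.

| Functional | Certified slopes |
|---|---|
| Complete type (unstructured bound reported in [3]) | $\gamma<0.0227$ |
| Robust type [3] | $\gamma<\gamma_0\approx0.2462$ |
| Filtered type, $N=2$ | $\gamma\le0.26$ |

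**Example 8.2.** Consider $\dot x(t)=-kx(t-1)+u(t)$ as $k\uparrow\pi/2$. In the limit, $H$ has the residue $1/(1+i\pi/2)$ at $i\pi/2$.

- For $C_0=C_1=1$, we have $|\operatorname{Re}(ye^{i\theta})|\equiv1$. Thus (22) gives the factor $\pi/(2\sqrt2)\approx1.11$.
- For $C_0=1$ and $C_1=0$, we have $\nu=\frac2\pi\big(\sin\varphi+(\frac\pi2-\varphi)\cos\varphi\big)$ with $\varphi=\arctan\frac\pi2$. The factor is approximately $1.37$.

## IX. Conclusion

For real memoryless perturbations of a stable system with one constant delay, a finite-dimensional correction of the quadratic structure in [3] suffices to certify every slope that any common LK functional can certify. Whenever the small-gain bound can be improved in this sense, an explicit frequency-domain test improves it. Bounds on the filter order needed near $\gamma_*$ and a systematic choice of the parameters remain open.

## Appendix

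### A. Proof of Lemma 3.3

Regard $\Phi=(\phi(0),z_0,\phi)$ as an element of $\mathbb R^n\times\mathbb R^N\times L_2([-h,0],\mathbb R^n)$. With $\xi(t)=(x(t),x(t-h),z(t),u(t))$, the integrand in (9) is $\xi^\top F\xi$ for a symmetric block matrix $F=(F_{ij})_{i,j=1}^4$. Variation of constants gives, in $L_2(0,\infty)$,

$$\xi=(\mathcal O+\iota_2\mathcal J)\Phi+(\mathcal T+\iota_4)u.$$

The operators are as follows.

- The matrix $\iota_j$ embeds a vector into the $j$-th block.
- $(\mathcal J\Phi)(t)=\phi(t-h)$ for $t<h$, and it is zero afterwards.
- $\mathcal T$ is a causal convolution with a bounded, exponentially decaying kernel.
- $\mathcal O$ is the remaining free response. Its nonzero blocks are $X(t)\phi(0)+\int_{-h}^0X(t-h-\theta)A_1\phi(\theta)\,d\theta$, the right shift of this function by $h$, and $e^{A_ft}z_0$. Here $X$ is the nominal fundamental matrix, extended by zero to negative times.

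The operator $\mathcal O$ has a square integrable kernel and is thus Hilbert–Schmidt. The same holds for $\mathcal T\Gamma\mathcal J$ and $\mathcal T^*\Gamma\mathcal J$ with any constant matrix $\Gamma$ of fitting size, because $\mathcal J\Phi$ is supported in $[0,h]$.

The integral in (9) equals $\langle\mathcal P\Phi,\Phi\rangle+2\langle\mathcal N\Phi,u\rangle-\langle\mathcal Ru,u\rangle$, where

$$\begin{aligned}\mathcal P&=(\mathcal O+\iota_2\mathcal J)^*F(\mathcal O+\iota_2\mathcal J),\\ \mathcal N&=(\mathcal T+\iota_4)^*F(\mathcal O+\iota_2\mathcal J),\\ \mathcal R&=-(\mathcal T+\iota_4)^*F(\mathcal T+\iota_4).\end{aligned}$$

By (8), the choice of $\varepsilon$, and Plancherel's theorem, $\mathcal R\succeq\frac\delta2I$. Hence $W$ is the quadratic form of the bounded operator $\mathcal P+\mathcal N^*\mathcal R^{-1}\mathcal N$. Letting $\omega\to\infty$ in (8) also gives $F_{44}\prec0$.

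Write $\sim$ for equality up to a Hilbert–Schmidt operator. The observations above give

$$\mathcal P\sim\mathcal J^*F_{22}\mathcal J,\qquad\mathcal N\sim F_{42}\mathcal J,\qquad\mathcal R\Gamma\mathcal J\sim-F_{44}\Gamma\mathcal J.$$

With $\Gamma=-F_{44}^{-1}F_{42}$, it follows that $\mathcal R^{-1}\mathcal N\sim\Gamma\mathcal J$. Therefore

$$\mathcal P+\mathcal N^*\mathcal R^{-1}\mathcal N\sim\mathcal J^*P_3\mathcal J,\qquad P_3=F_{22}-F_{24}F_{44}^{-1}F_{42}.$$

The operator on the right gives the last term of (6). The real self-adjoint Hilbert–Schmidt remainder has square integrable kernels [20, Thm. VI.23]. These give all other terms of (11).

For (12), continue a given input on $[0,t]$ by an arbitrary $L_2$-input, and take the supremum over the continuation. ∎

### B. Proof of Theorem 7.3

*1) Expansion.* In each right half-plane, the characteristic roots are uniformly bounded along the sequence. By Hurwitz's theorem, there is $\beta>0$ such that eventually the only roots in $\operatorname{Re}s\ge-2\beta$ are a simple pair $-\sigma\pm i\omega_0$, with $\sigma\to0^+$ and $\omega_0\to\omega_*$. We now write $c,v,y$ for the residue data along the sequence, chosen to converge to those of the limit. Then

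$$G=\frac c{2\sigma}\big(p_+yv^H+p_-\bar yv^\top\big)+\tilde G,\qquad p_\pm(s)=\frac\sigma{s+\sigma\mp i\omega_0}.$$

The remainder $\tilde G$ is analytic and uniformly $O(1/(1+|s|))$ on $\operatorname{Re}s\ge-\beta$. Near the removed poles, this follows from the maximum principle. By the Paley–Wiener theorem and the Cauchy–Schwarz inequality, the impulse response of $\tilde G$ is uniformly bounded in $L_1$.

For $s=i\omega$ with $\omega\ge0$, we have $p_-=O(\sigma)$ and $\operatorname{Re}p_+=|p_+|^2\le1$. In particular, $\gamma_0=(\sigma/c)(1+O(\sigma))$. Put $\gamma=g\sigma/c$ with fixed $g>0$. Since $\gamma_2\le\gamma_*$, it suffices to treat the following two cases.

*2) If $g\nu<1$, then eventually $\gamma\le\gamma_2$.* Use (20) with

$$Mz=\operatorname{Re}(vz),\qquad Rz=g\operatorname{Re}(yz),\qquad K=\sigma M^\top.$$

Then $S-KM$ is Hurwitz, $\Lambda=O(\sigma)$, and $\mu=1+g^2-2g\nu+o(1)$. The filter is $\dot z=i\omega_0z+\sigma v^H(u-\operatorname{Re}(vz))$. Its transfer functions $Z_\pm$ from $u$ to $z$ and $\bar z$ satisfy

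$$Z_+=p_+\big(v^H-\tfrac12\overline{v^\top v}\,Z_-\big),\qquad Z_-=p_-\big(v^\top-\tfrac12v^\top v\,Z_+\big).$$

Hence $Z_-=O(\sigma)$ and $Z_+=p_+v^H+O(\sigma)$, uniformly in $\omega\ge0$.

For $|u|=1$, let $b=\frac12|p_+v^Hu|^2\in[0,1]$. Up to uniform errors $O(\sigma)$,

$$|Zu|^2=b,\qquad|u-MZu|^2=1-b,\qquad\gamma^2|Gu|^2=g^2b,\qquad\gamma Gu=RZu.$$

The left side of (8) is therefore

$$(1-b)(\tau_1-1)+b\big(g^2-1-\tau(\mu-\eta)\big)+O(\sigma).$$

Now $g^2-1-\mu\to2(g\nu-1)<0$. Fix $\tau_1<1$ close to $1$, $\tau_2$ large, and $\eta$ small. Then the coefficients of $1-b$ and $b$ both have negative limits, so (8) eventually holds.

*3) If $g\nu>1$, then eventually $\gamma\ge\gamma_*$.* Fix $\epsilon>0$ with $g(\nu-\sqrt2\epsilon)>1$. Let $\rho(\theta)=|\operatorname{Re}(ye^{i\theta})|$ and define, almost everywhere,

$$\hat u(\theta)=\mathbf 1_{\{\rho(\theta)\ge\epsilon\}}\,\rho(\theta)\frac{\operatorname{Re}(ve^{i\theta})}{|\operatorname{Re}(ve^{i\theta})|}.$$

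Let $\nu_1+i\nu_2$ be the coefficient of $e^{i\theta}$ in the Fourier series of $v^H\hat u$. Then $\nu_1\ge\nu-\sqrt2\epsilon+o(1)$.

Apply $u(t)=\hat u(\omega t)$ with $\omega=\omega_0+\sigma\nu_2/\nu_1$. This choice gives $p_+(i\omega)(\nu_1+i\nu_2)=\nu_1$. For integers $j\ne1$, we have $|p_+(ij\omega)|=O(\sigma/|j-1|)$. By the Cauchy–Schwarz inequality, these other harmonics contribute $O(\sigma)$ uniformly in time, and so does $\gamma\tilde G$. The periodic response thus satisfies

$$\gamma\zeta(t)=g\nu_1\operatorname{Re}(ye^{i\omega t})+O(\sigma).$$

Wherever $u\ne0$, we have $|u|=\rho\ge\epsilon$, and $\liminf g\nu_1>1$. So (2) eventually holds almost everywhere. This is a nonzero periodic $\gamma$-trajectory, and $\gamma$ is not robust. ∎

### C. Verification of Example 8.1

Here

$$G(s)=\frac1{D(s)}\,[e^{-s},\,se^{-s},\,1,\,s]^\top,\qquad D(s)=(s+1)^2+(1-s)e^{-s}.$$

We apply Lem. 6.2 with the exact values

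$$\gamma=0.26,\quad\omega_0^2=0.8,\quad\tau_1=0.8,\quad\tau_2=4,\quad\tau=\tfrac23,\quad\eta=0.0075,$$

$$S=\omega_0\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad M=[1\ \ 0],\qquad K=\begin{bmatrix}0.219\\-0.0075/\omega_0\end{bmatrix}.$$

Numbers following $\approx$ are rounded evaluations of elementary expressions. Put $\hat K=K_1I+K_2S/\omega_0$ and $b(s)=[s,\ \omega_0]^\top$. Then

$$Q(s)=\det(sI-S+KM)=s^2+0.219s+0.8075,\qquad Z=\frac{\hat Kb}Q,\qquad1-MZ=\frac{s^2+0.8}Q.$$

In all estimates below, $s=i\omega$ with $\omega\ge0$, and $\lambda=\omega^2-0.8$. Thus

$$|Q|^2=\lambda^2+0.032961\lambda+0.03842505.$$

*1) Factorization of $D$.* Let $k$ solve $k''+0.219k'+0.8075k=0$ with $k(1)=1$ and $k'(1)=-1.219$. With $\varpi^2=0.8075-0.1095^2$,

$$k(1-\theta)=e^{0.1095\theta}\Big(\cos\varpi\theta+\frac{1.1095}\varpi\sin\varpi\theta\Big)>0\qquad(0\le\theta\le1).$$

Let $\mathsf m$ be the positive measure $k(\theta)\,d\theta$ on $[0,1]$ plus a unit mass at $0$, and let $P(s)=\int e^{-s\theta}d\mathsf m(\theta)$. Integration by parts gives

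$$D=QP+\ell,\qquad\ell(s)\approx0.000327+0.000241s,\qquad|\ell|\le0.0021|Q|.$$

The moments of $\mathsf m$ are $m_0\approx2.47637$, $m_1\approx0.67191$, and $m_2\approx0.42297$. Also, $P(i\omega_0)\approx2.31340-0.56549i$. Since

$$|P(i\omega)|\ge\int\cos\big(\omega(\theta-m_1/m_0)\big)\,d\mathsf m\ge m_0-\tfrac12\omega^2\big(m_2-m_1^2/m_0\big),$$

we obtain

$$|D|\ge\Theta|Q|,\qquad\Theta=2.377-0.1204\lambda>0\qquad(\omega\le3).\tag{23}$$

*2) The matrix $R$.* Let

$$T=\begin{bmatrix}0&1/\omega_0\\1&0\end{bmatrix},\qquad R=\gamma\begin{bmatrix}Te^{-S}\\T\end{bmatrix}P(S)^{-1}\hat K^{-1}.$$

Then

$$R^\top R\approx\begin{bmatrix}0.52171&-0.01289\\-0.01289&0.59497\end{bmatrix},\qquad\|R\|\le0.773.$$

The vector $b_\theta=e^{(S-sI)\theta}b$ satisfies $|\partial_\theta b_\theta|=|\lambda|$, and $P(s)b=\int e^{-S\theta}b_\theta\,d\mathsf m$. Hence, for $j=0,1$,

$$\big|b_j-P(S)^{-1}P(s)b\big|\le\frac{|\lambda|}{|P(i\omega_0)|}\int|\theta-j|\,d\mathsf m.$$

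The two blocks of $DG$ are $Te^{-S}b_1$ and $Tb_0$, while $DRZ=(P+\ell/Q)R\hat Kb$. For $\omega\le3$, it follows that

$$|D|\,|\gamma G-RZ|\le\frac{\gamma\sqrt{m_1^2+(m_0-m_1)^2}}{\omega_0|P(i\omega_0)|}|\lambda|+0.0021\,|R\hat Kb|\le0.2351|\lambda|+0.0012.$$

Consequently,

$$4|D|^2|\gamma G-RZ|^2\le0.23\lambda^2+0.00016\qquad(\omega\le3).\tag{24}$$

*3) The function $\chi$.* The entries of $R^\top R$ give

$$(|Rz|+0.08|z_1|)^2\le\tfrac{13}{12}|Rz|^2+0.0832z_1^2\le0.813^2|z|^2.$$

Hence $d(z)^2\ge1.16z_1^2+|Rz|^2-1.626|z_1||z|$.

Put $\alpha=2/\pi-1/2$. Let $\chi_0$ be the odd, $\pi$-periodic primitive of $\alpha+\cos^2\theta-|\cos\theta|$, and let

$$\chi(z)=1.626\,|z|^2\chi_0(\arg z)/\omega_0.$$

The first part of (18) then holds with

$$Y=R^\top R-1.626\,\alpha I-\operatorname{diag}(0.466,0).$$

For the second part, we show that $4\chi_0^2+\chi_0'^2\le\alpha^2$. By symmetry it suffices to consider $[0,\pi/2]$, where equality holds at both endpoints. The derivative of the left side is $2\chi_0'(\theta)(8\theta/\pi-3\sin\theta)$, with sign pattern $-,+,-,+$. So the only interior local maximum is at the zero of the second factor, which lies in $(0.97,0.98)$. At that point,

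$$|\chi_0'|\le0.114,\qquad|2\chi_0|=\sin\theta\,(\cos\theta-\tfrac12)\le0.066,$$

and $0.114^2+0.066^2<\alpha^2$.

Thus $|\nabla\chi|\le1.626\,\alpha|z|/\omega_0$, and we can take $\Lambda=0.05445$. The coefficient of $|e|^2$ in (19) is then less than $0.866$.

*4) The range $\omega\le3$.* Here $-0.8\le\lambda\le8.2$. Direct expansion gives

$$|Q|^2-0.866\lambda^2+\tfrac23(\hat Kb)^H(Y-\eta I)\hat Kb\approx0.134\lambda^2+0.027448\lambda+0.043328.$$

On this range, the left side is at least $\Xi=0.134\lambda^2+0.02745\lambda+0.0433$. Let $w$ denote the left side of (8) at $u=1$. By (23) and (24),

$$\begin{aligned}-\Theta^2|Q|^2w&\ge\Theta^2\,\Xi-0.1352(1.8+\lambda)-0.23\lambda^2-0.00016\\&\approx0.00113-0.00489\lambda+(0.51203-0.076301\lambda+0.0019425\lambda^2)\lambda^2.\end{aligned}$$

The last bracket is decreasing on the range and exceeds $0.016$ at $\lambda=8.2$. The whole expression is therefore positive, since $0.0049^2<4\cdot0.016\cdot0.0011$.

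*5) The range $\omega\ge3$.* With $\rho=\sqrt{1+\omega^2}$,

$$|D|^2/\rho^2=\rho^2+1+2\rho\cos(\omega+3\arctan\omega).$$

On $[3,3.5]$, $[3.5,4]$, $[4,4.5]$, and $[4.5,\infty)$, the cosine is at least $0.45$, $-0.13$, $-0.65$, and $-1$, respectively. In each case $|D|^2/\rho^2\ge12.6$, so $\gamma|G|\le0.104$.

Moreover, $|Q|\ge\lambda\ge8.2$ gives $|1-MZ|\le1$, $|Z|\le0.084$, and $|RZ|\le0.065$. Since $Y-\eta I\succeq-0.18I$,

$$w\le0.104^2-1+0.866+4\cdot0.169^2+0.12\cdot0.084^2<-0.008.$$

Together with part 4 and the compactness of $[0,3]$, this proves (8). ∎
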